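\documentclass[letterpaper,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\idx}{[1,n]_{\mathbb{Z}}}

\title{Optimal Communication Ranges for Uncoupled Workspace Partitioning and Topology Discovery in Heterogeneous Multi-Agent Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Voronoi-like partitions of a convex workspace in $\mathbb{R}^d$, $d\ge2$, generated by $n$ agents with different quadratic proximity metrics. Each agent knows the workspace and a common lower bound on the metrics, and must find its cell and its neighbors, without error, from the teammates within its range. We characterize the smallest sufficient range for every network. It never exceeds the range obtained by Bakolas in the plane, and it requires no auxiliary dominating agent. We then consider independent random positions with a density bounded above and below. The distance operators are fixed beforehand with eigenvalues in a fixed positive interval, and the additive gains equal their lower bound. We prove that the worst-case expected mean range is $\Theta(n^{-2/(3d-1)})$, and we determine its order for every prescribed family of operators in terms of a packing number. In the plane the optimum is $\Theta(n^{-2/5})$, whereas the earlier range does not tend to zero. Agents that may compute for one another and wait for a common finishing time need an expected mean range of only $O(n^{-1/d})$.
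\end{abstract}

\section{Introduction}\label{s:intro}

Many coverage and load balancing strategies ask each agent to act on its own cell of a Voronoi-like partition. Their cost depends on how far an agent must communicate before it can be sure of that cell and of the teammates whose cells touch it. For the standard Voronoi partition, twice the radius of the cell is enough, so the range shrinks with the spacing of the agents.

In this work, each agent measures proximity with its own convex quadratic function. Cells can then be disconnected. An agent that is more efficient in some direction than all of its nearby teammates may own a remote piece of the workspace, even if those teammates surround it. To exclude such a piece, it has to search for a teammate that is nearly as efficient in that direction. We determine how far this search must go.

\textit{Literature review:} For standard Voronoi cells, rules that enlarge the range until a stopping test holds are due to Cao and Hadjicostis~\cite{cao} and Cort\'es et al.~\cite{cortes}; see also~\cite{bash,elwin}. Ru and Mart\'inez~\cite{ru} bound the neighbor set for an energy metric in a constant flow. Partitions with site-dependent quadratic forms were introduced by Labelle and Shewchuk~\cite{labelle}, and recent centralized algorithms appear in~\cite{jung,ballani}. The range that we study is a version of the radius of stabilization of Penrose and Yukich~\cite{penrose}. Exponential tail bounds for such radii are known for Poisson Voronoi tessellations and for Laguerre and Johnson--Mehl tessellations with bounded weights~\cite{flimmel}. For random multiplicatively weighted diagrams, \cite{harpeled,fan} bound the expected combinatorial complexity.

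The closest work, and our starting point, is that of Bakolas~\cite{bakolas}. It treats planar networks extended by a $0$-th agent that is more efficient than all the others. The bisector with this agent confines each cell to an ellipse, which yields a sufficient communication range \cite[Props.~13 and~14]{bakolas}. The cell is then approximated along finitely many rays. We know of no better range for this problem. However, the $0$-th agent creates a coverage hole, and we show that the resulting range always reaches that agent, however dense the network is.

\textit{Statement of contributions:} First, we find the necessary and sufficient range $\eta_i^\star$ for procedures that must be correct on all networks obeying a common lower bound on the metrics (Proposition~\ref{p:exact}). This holds in every dimension $d\ge2$, with or without a $0$-th agent, and $\eta_i^\star$ is at most the range of~\cite{bakolas} whenever the latter is defined (Proposition~\ref{p:compare}).

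Second, and this is our main result, we determine the size of $\eta_i^\star$ for independent random positions with a density bounded above and below, when the metrics are uniformly bounded and fixed in advance. For every family of operators, the worst-case expected mean range is given up to constant factors by one packing number of the family and the spread of the gains (Proposition~\ref{p:main}). When all gains equal their lower bound, the worst case over families is $\Theta(n^{-2/(3d-1)})$, with $\Theta(n^{(d-1)/(3d-1)})$ teammates in range on average (Proposition~\ref{p:exponent}). For the planar operators used in the simulations of~\cite{bakolas}, the mean range drops from $\Omega(1)$ to $\Theta(n^{-2/5})$, and the mean number of teammates in range from $\Omega(n)$ to $\Theta(n^{1/5})$ (Proposition~\ref{p:example}).

Third, we examine the two main hypotheses. If the operators vary with position, there is a sharp threshold for their Lipschitz constant (Proposition~\ref{p:field}). If the agents may work for one another and wait until all have finished, the order $n^{-1/d}$ is recovered in the random setting above (Proposition~\ref{p:coop}).

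\textit{Structure of the paper:} Section~\ref{s:form} states the problem and Section~\ref{s:exact} solves it for a given network. Section~\ref{s:exposure} introduces the packing number, which Section~\ref{s:random} applies to random deployments. Section~\ref{s:beyond} treats position-dependent operators and cooperation. Section~\ref{s:example} works out the planar example, and Section~\ref{s:concl} lists open questions.

\section{Preliminaries and Problem Formulation}\label{s:form}

\subsection{Notation}
The Euclidean norm is $|v|$, and $|v|_{\bP}:=(v^{\mathrm T}\bP v)^{1/2}$ for a symmetric positive definite matrix $\bP$. The relation $\bP\succeq\bQ$ means that $\bP-\bQ$ is positive semidefinite. The closed ball with center $x$ and radius $r$ is $\cB_r(x)$, the Minkowski sum is $\oplus$, and $\idx:=\{1,\dots,n\}$.

\subsection{The Partition of a Heterogeneous Network}
The workspace $\cS\subset\mathbb{R}^d$, $d\ge2$, is compact and convex with non-empty interior. The agents $j\in\idx$ occupy distinct points $x_j\in\cS$ and have proximity metrics
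\[
\delta_j(x):=|x-x_j|_{\bP_j}^2+\mu_j .
\]
As in~\cite{bakolas}, $\bP_j$ is called the \emph{distance operator} and $\mu_j$ the \emph{additive gain}.

\begin{assumption}\label{a:adm}
All agents know $\cS$, a matrix $\bP_0\succ\mathbf 0$ and a number $\mu_0$ such that $\bP_j\succeq\bP_0$ and $\mu_j\ge\mu_0$ for all $j\in\idx$.
\end{assumption}

A network of any size that satisfies Assumption~\ref{a:adm} is \emph{admissible}. We also allow a $0$-th agent with data $(x_0,\bP_0,\mu_0)$, at a further point $x_0\in\cS$ known to everyone. Unless stated otherwise, our results hold whether or not it is present.

\begin{definition}
The \emph{cell} of agent $i$ is $\cV^i:=\{x\in\cS:\delta_i(x)\le\delta_j(x)\text{ for every agent }j\}$. Its set of \emph{neighbors} is $\cN_i:=\{j\ne i:\cV^i\cap\cV^j\ne\varnothing\}$.
\end{definition}

\begin{remark}
In~\cite{bakolas}, neighbors are agents whose cell boundaries meet; all of these belong to $\cN_i$. The hypotheses of that paper are stronger than Assumption~\ref{a:adm}: $d=2$, the $0$-th agent is present, $\bP_j\succ\bP_0$ for $j\ge1$, and $\delta_i(x_i)<\delta_j(x_i)$ for all $i\ne j$.
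\end{remark}

\subsection{Formulation of the Optimal Range Problem}
Fix $i\in\idx$. Let $I_i(r)$ consist of the agents $j\ne i$ with $x_j\in\cB_r(x_i)$, together with the $0$-th agent if present. The \emph{view} of agent $i$ at range $r$ is the collection of the data $(x_j,\bP_j,\mu_j)$ for $j\in I_i(r)\cup\{i\}$.

\begin{problem}\label{pb}
\textit{Uncoupled Partitioning and Topology Discovery:} Find the smallest $r$ for which the view of agent $i$ at range $r$ determines $\cV^i$ and guarantees that every neighbor $j\neq0$ lies in $\cB_r(x_i)$.
\end{problem}

Thus $r$ measures how far away the information used by the agent originates. Relaying that information over short links does not reduce it.

\section{Analysis and Solution of the Optimal Range Problem}\label{s:exact}

\subsection{A Necessary and Sufficient Range}
From its view, agent $i$ can form the compact sets
\begin{align*}
W_i(r)&:=\{x\in\cS:\delta_i(x)\le\delta_j(x)\text{ for all }j\in I_i(r)\},\\
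F_i(r)&:=\{z\in\cS:|x-z|^2_{\bP_0}+\mu_0\le\delta_i(x)\text{ for some }x\in W_i(r)\}.
\end{align*}
The first is its tentative cell. The second is the analogue of the classical Voronoi flower. Taking $z=x$ shows that $W_i(r)\subseteq F_i(r)$.

Let $\psi_i(r)$ be the maximum of $|z-x_i|$ over $F_i(r)$, or zero if this set is empty. The function $\psi_i$ is a non-increasing, right-continuous step function. Hence $\{r\ge0:\psi_i(r)\le r\}$ is a closed half-line, and we set
\begin{equation}\label{e:eta}
\eta_i^\star:=\min\{r\ge0:\psi_i(r)\le r\}.
\end{equation}
Note that $\eta_i^\star\le\operatorname{diam}\cS$, and that deleting a teammate cannot decrease $\eta_i^\star$. The test in \eqref{e:eta} extends the Euclidean test of~\cite{cao,cortes}.

\begin{proposition}\label{p:exact}
Let Assumption~\ref{a:adm} hold and let $r\ge0$. Call an admissible network \emph{compatible} if it gives agent $i$ the same view at range $r$ as the actual network. The following are equivalent:
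\begin{enumerate}
\item[(a)] $r\ge\eta_i^\star$;
\item[(b)] the cell $\cV^i$ is the same in all compatible networks;
\item[(c)] in all compatible networks, every neighbor $j\ne0$ of agent $i$ lies in $\cB_r(x_i)$.
\end{enumerate}
In that case,
\begin{equation}\label{e:output}
\cV^i=W_i(r),\qquad \cN_i=\{j\in I_i(r):\delta_j(x)=\delta_i(x)\text{ for some }x\in W_i(r)\}.
\end{equation}
\end{proposition}
\begin{IEEEproof}
Assume (a), so that $F_i(r)\subseteq\cB_r(x_i)$. In a compatible network, an agent $j$ outside the view has $x_j\notin F_i(r)$. Therefore
\[
\delta_j(x)\ge|x-x_j|^2_{\bP_0}+\mu_0>\delta_i(x)\qquad\text{for all }x\in W_i(r).
\]
Such an agent neither removes a point of $W_i(r)$ nor shares one. This proves \eqref{e:output}, (b) and (c).

Now let $r<\eta_i^\star$. We claim that there are $x\in W_i(r)$ and $z\in\cS$ with
\begin{equation}\label{e:strict}
|z-x_i|>r,\qquad |x-z|^2_{\bP_0}+\mu_0<\delta_i(x).
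\end{equation}
Since $\psi_i(r)>r$, there is such a pair for which the second inequality holds weakly. If $z\ne x$, moving $z$ slightly towards $x$ makes it strict. If $z=x$, it is already strict, because $x\ne x_i$. For fixed $x$, conditions \eqref{e:strict} are open in $z$. We may therefore also require $z\ne x_0$ and $\bP_0(x-z)\ne\bP_i(x-x_i)$.

The network consisting of the view alone is compatible, and there $x\in\cV^i$. Adding an agent with data $(z,\bP_0,\mu_0)$ gives a compatible network with $x\notin\cV^i$, so (b) fails. If the added agent has gain $\delta_i(x)-|x-z|_{\bP_0}^2$ instead, then $x$ lies in its cell and in $\cV^i$, so (c) fails. The two metrics have different gradients at $x$, so $x$ even lies on the boundary of both cells.
\end{IEEEproof}

\subsection{The Algorithm and Comparison with the Ellipsoidal Range}

\begin{algorithm}
\caption{Exact computation of $\cV^i$ and $\cN_i$}\label{alg}
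\begin{algorithmic}[1]
\State \textit{Input:} initial range $r_1>0$, growth parameter $\theta>0$
\State $r\gets r_1$; collect the view at range $r$
\While{$\psi_i(r)>r$}
\State $r\gets(1+\theta)r$; collect the view at range $r$
\EndWhile
\State \Return the sets in \eqref{e:output}
\end{algorithmic}
\end{algorithm}

By Proposition~\ref{p:exact}, Algorithm~\ref{alg} is always correct, and it stops with $r\le\max\{r_1,(1+\theta)\eta_i^\star\}$. If the range is increased continuously, it stops exactly at $\eta_i^\star$.

Suppose that $\cS$ is a polytope with $f$ facets and that the view contains $m$ agents. The loop test and each neighbor test ask whether $O(m+f)$ conditions of degree at most two in at most $2d$ variables can be satisfied. Each test is therefore decided exactly with $(m+f)^{O(d)}$ arithmetic operations~\cite[Ch.~13]{bpr}. The cell is returned as a system of quadratic inequalities, with no angular grid.

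We recall the range of~\cite{bakolas}. Let $E_i:=\{x\in\mathbb{R}^2:\delta_i(x)\le\delta_0(x)\}$, and let $\overline\delta_i$ be the maximum of $\delta_i$ on $E_i\cap\cS$. The curve in \cite[Prop.~13]{bakolas} parametrizes the boundary of
\[
\mathcal A_i:=E_i\oplus\{v:|v|^2_{\bP_0}\le\overline\delta_i-\mu_0\},
\]
and the range in \cite[Prop.~14]{bakolas} is $\underline{\eta_i}:=\max_{z\in\mathcal A_i}|z-x_i|$.

\begin{proposition}\label{p:compare}
Under the hypotheses of~\cite{bakolas}, $\underline{\eta_i}\ge\max\{\eta_i^\star,\,|x_i-x_0|\}$.
\end{proposition}
\begin{IEEEproof}
For every $r$ we have $W_i(r)\subseteq E_i\cap\cS$, hence $F_i(r)\subseteq\mathcal A_i$ and $\psi_i(r)\le\underline{\eta_i}$. Taking $r=\underline{\eta_i}$ gives $\eta_i^\star\le\underline{\eta_i}$.

The function $\delta_i-\delta_0$ is negative at $x_i$ and positive at $x_0$, so it vanishes at some $w\in\cS$ between them. Then $w\in E_i$ and $|x_0-w|_{\bP_0}^2=\delta_i(w)-\mu_0\le\overline\delta_i-\mu_0$. Thus $x_0\in\mathcal A_i$.
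\end{IEEEproof}

\section{The Exposure Number of a Family of Distance Operators}\label{s:exposure}

From now on we use the following assumption. Its first sentence only fixes the units of length and cost.

\begin{assumption}\label{a:bounded}
We have $\operatorname{diam}\cS=1$ and $\bP_0\succeq\bI$. The operators $\bP_1,\dots,\bP_n$ belong to a non-empty family $\cP\subseteq\{\bP:\bP_0\preceq\bP\preceq\kappa\bI\}$. The gains belong to $[\mu_0,\mu_0+g^2]$, where $0\le g\le1$.
\end{assumption}

Algorithm~\ref{alg} does not need to know $\cP$, $\kappa$ or $g$.

\subsection{Definition and Sharp Bounds}

\begin{definition}\label{d:M}
For $\tau>0$, the \emph{exposure number} $M(\tau)$ of $\cP$ is the largest $m$ for which there are $\bQ_1,\dots,\bQ_m\in\cP$ and unit vectors $e_1,\dots,e_m$ with
\[
|e_a|^2_{\bQ_b}\ge|e_a|^2_{\bQ_a}+\tau\qquad\text{for all }a\ne b .
\]
\end{definition}

In words, each of the $m$ operators is the best one in some direction, by a margin $\tau$. The function $M$ is non-increasing and at least one. For $\varepsilon\ge0$, let $\cP_\varepsilon:=\{\bP:\bI\preceq\bP\preceq(1+\varepsilon)\bI\}$. The upper bound below uses the parallel-body argument of Dudley~\cite{dudley} and Bronshtein and Ivanov~\cite{bronshtein}.

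\begin{proposition}\label{p:packing}
There are $c_d,C_d>0$, depending only on $d$, such that $M(\tau)\le C_d\max\{1,(\varepsilon/\tau)^{(d-1)/2}\}$ if $\cP\subseteq\cP_\varepsilon$, and $M(\tau)\ge c_d\max\{1,(\varepsilon/\tau)^{(d-1)/2}\}$ if $\cP=\cP_\varepsilon$.
\end{proposition}
\begin{IEEEproof}
If $\tau>\varepsilon$, then $M(\tau)=1$. Assume that $t:=\tau/\varepsilon\le1$ and take a system as in Definition~\ref{d:M}. Put
\[
\bA_a:=\varepsilon^{-1}\big((1+2\varepsilon)\bI-\bQ_a\big),\qquad p_a:=\bA_ae_a/|e_a|_{\bA_a}.
\]
Then $\bI\preceq\bA_a\preceq2\bI$ and $|p_a|\le\sqrt2$. For $b\ne a$ we have $|e_a|^2_{\bA_a}-|e_a|^2_{\bA_b}\ge t$, and both norms are at most $\sqrt2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{e:support}
e_a^{\mathrm T}p_b\le|e_a|_{\bA_b}\le|e_a|_{\bA_a}-t/3=e_a^{\mathrm T}p_a-t/3 .
\end{equation}
Let $\mathcal K$ be the convex hull of the points $p_a$. By \eqref{e:support}, the point $y_a:=p_a+e_a$ is at distance exactly one from $\mathcal K$. Adding \eqref{e:support} to the same inequality with $a$ and $b$ exchanged gives
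\[
|y_a-y_b|^2\ge4(e_a-e_b)^{\mathrm T}(p_a-p_b)\ge8t/3 .
\]
So the open balls of radius $\sigma:=\sqrt t/2$ about the points $y_a$ are disjoint. They lie in
\[
(\mathcal K\oplus\cB_{1+\sigma}(0))\setminus(\mathcal K\oplus\cB_{1-\sigma}(0)).
\]
By Steiner's formula, the volume of $\mathcal K\oplus\cB_u(0)$ is a polynomial in $u$ of degree $d$. Its coefficients are non-negative and increase with $\mathcal K$ under inclusion. Since $\mathcal K\subseteq\cB_{\sqrt2}(0)$, the shell has volume $O(\sigma)$. Hence $m=O(\sigma^{1-d})$, which is the upper bound.

For the lower bound, take a maximal set of unit vectors with $1-(e_a^{\mathrm T}e_b)^2\ge t$ for $a\ne b$. The double caps $\{e:1-(e^{\mathrm T}e_a)^2<t\}$ cover the unit sphere, and each has area $O(t^{(d-1)/2})$. So the set has at least $c_dt^{-(d-1)/2}$ elements. The operators $\bQ_a:=(1+\varepsilon)\bI-\varepsilon e_ae_a^{\mathrm T}$ satisfy Definition~\ref{d:M}.
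\end{IEEEproof}

\subsection{Unexposed Agents Have Short Ranges}
Put $\gamma:=2+\sqrt\kappa$. We first note that
\begin{equation}\label{e:small}
s\ge g\ \text{ and }\ W_i(2s)\subseteq\cB_s(x_i)\quad\Longrightarrow\quad\eta_i^\star\le\gamma s .
\end{equation}
Indeed, each $z\in F_i(2s)$ then satisfies $|x-z|^2\le\kappa s^2+g^2$ for some $x\in\cB_s(x_i)$. Hence $\psi_i(\gamma s)\le\psi_i(2s)\le s+\sqrt\kappa s+g\le\gamma s$.

Agent $i$ is \emph{$\tau$-exposed against} $J\subseteq\idx$ if there is a unit vector $e$ with $|e|^2_{\bP_j}\ge|e|^2_{\bP_i}+\tau$ for all $j\in J\setminus\{i\}$. By Definition~\ref{d:M},
\begin{equation}\label{e:count}
\text{at most $M(\tau)$ members of $J$ are $\tau$-exposed against $J$.}
\end{equation}

\begin{proposition}\label{p:local}
Let Assumptions~\ref{a:adm} and~\ref{a:bounded} hold, let $2g<s\le1$, and put $h:=s/(16\sqrt\kappa)$. Let $Y$ be a maximal $h$-separated subset of $\cS$, and let $J_y:=\{j\in\idx:x_j\in\cB_h(y)\}$. If there is no $y\in Y\cap\cB_s(x_i)$ for which agent $i$ is $(s/4)$-exposed against $J_y$, then $\eta_i^\star\le\gamma s$.
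\end{proposition}
\begin{IEEEproof}
Let $x=x_i+Le\in\cS$, where $|e|=1$ and $s\le L\le1$. By \eqref{e:small}, it suffices to show that $x\notin W_i(s)$.

The point $w:=x_i+(s/2)e$ lies in $\cS$, so some $y\in Y$ is within $h$ of it. This $y$ lies in $\cB_s(x_i)$. By hypothesis, some $j\in J_y\setminus\{i\}$ has $|e|^2_{\bP_j}<|e|^2_{\bP_i}+s/4$. Both norms are at least one, so $|e|_{\bP_j}\le|e|_{\bP_i}+s/8$. Moreover $|x_j-w|\le2h$, which gives $j\in I_i(s)$ and
\begin{align*}
|x-x_j|_{\bP_j}&\le(L-s/2)\big(|e|_{\bP_i}+s/8\big)+2\sqrt\kappa\,h\\
&\le L|e|_{\bP_i}-s/2+s/8+s/8=|x-x_i|_{\bP_i}-s/4 .
\end{align*}
Since $|x-x_i|_{\bP_i}\ge s$, we obtain $|x-x_i|_{\bP_i}^2-|x-x_j|_{\bP_j}^2\ge s^2/4>g^2\ge\mu_j-\mu_i$. Thus $\delta_j(x)<\delta_i(x)$.
\end{IEEEproof}

\section{Optimal Communication Range for Random Deployments}\label{s:random}

\begin{assumption}\label{a:random}
The operators, the gains and $x_0$ (if present) are fixed. The positions $x_1,\dots,x_n$ are then drawn independently from a probability measure $\nu$ on $\cS$. There are $\alpha_1,\alpha_2>0$ such that
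\[
\alpha_1s^d\le\nu(\cB_s(x))\le\alpha_2s^d\qquad\text{for all }x\in\cS,\ 0<s\le1 .
\]
\end{assumption}

Every density bounded above and away from zero qualifies, because $\cS\cap\cB_s(x)$ contains $x+s(\cS-x)$. Below, $c$ and $C$ denote positive constants that depend only on $\cS$, $\kappa$, $\alpha_1$ and $\alpha_2$, and that may change from line to line. We write $\overline\eta:=\frac1n\sum_{i=1}^n\eta_i^\star$ for the mean optimal range.

\subsection{An Upper Bound}
The next estimate does not depend on $n$. Its proof is an exchange argument of the kind used in geometric random sampling~\cite{clarkson,gartner}.

\begin{proposition}\label{p:tail}
Under Assumptions~\ref{a:adm}--\ref{a:random}, for every $s>2g$,
\[
\sum_{i=1}^n\Pr[\eta_i^\star>\gamma s]\le Cs^{-d}M(s/4).
\]
\end{proposition}
\begin{IEEEproof}
For $s>1$ the left side vanishes. Otherwise, take $h$, $Y$ and $J_y$ as in Proposition~\ref{p:local}, and let $G_{i,y}$ be the event that agent $i$ is $(s/4)$-exposed against $J_y$. This event depends only on $J_y\setminus\{i\}$, so it is independent of $x_i$. Consequently,
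\[
\Pr[G_{i,y},\ x_i\in\cB_s(y)]=\frac{\nu(\cB_s(y))}{\nu(\cB_h(y))}\Pr[G_{i,y},\ i\in J_y]\le C\Pr[G_{i,y},\ i\in J_y].
\]
By \eqref{e:count}, the last probabilities sum over $i$ to at most $M(s/4)$. The set $Y$ has at most $Cs^{-d}$ points. Summing over $y\in Y$ and applying Proposition~\ref{p:local} gives the result.
\end{IEEEproof}

\subsection{A Lower Bound}
Fix a ball of radius $2b$ in $\cS$. Let $o$ be a point at distance $b$ from its center, on the side opposite to $x_0$ if the $0$-th agent is present. Then $|o-x_0|\ge b$. With $\ell:=b/(4+\sqrt\kappa)$,
\begin{equation}\label{e:ball}
\cB_{3\ell}(o)\subseteq\cS,\qquad \delta_0(x)>\mu_0+\kappa\ell^2\quad\text{for all }x\in\cB_{3\ell}(o).
\end{equation}
Put $K:=3\kappa/\ell$. Given a unit vector $e$ and $r>0$, call $j\in\idx\setminus\{i\}$ a \emph{rival} of agent $i$ if $|e|^2_{\bP_j}<|e|^2_{\bP_i}+Kr$.

\begin{proposition}\label{p:lower}
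Let Assumptions~\ref{a:adm}--\ref{a:random} hold with all gains equal to $\mu_0$, and let $0<r<\ell$. If agent $i$ has at most $1/(2\alpha_2r^d)$ rivals for some unit vector $e$, then $\Pr[\eta_i^\star>r]\ge\alpha_1\ell^d/2$.
\end{proposition}
\begin{IEEEproof}
Consider the event that $x_i\in\cB_\ell(o)$ and no rival lies in $\cB_r(x_i)$. Conditioning on $x_i$ and taking a union bound shows that its probability is at least $\alpha_1\ell^d/2$.

On this event, let $x:=x_i+\ell e$. By \eqref{e:ball}, $x\in\cS$ and $\delta_0(x)>\delta_i(x)$. No other $j\in I_i(r)$ is a rival, so
\[
|x-x_j|^2_{\bP_j}\ge\ell^2|e|^2_{\bP_j}-2\kappa\ell r\ge\ell^2|e|^2_{\bP_i}+\kappa\ell r>|x-x_i|^2_{\bP_i}.
\]
Thus $x\in W_i(r)\subseteq F_i(r)$, and $\psi_i(r)\ge\ell>r$.
\end{IEEEproof}

\begin{remark}\label{r:robust}
In our applications of Proposition~\ref{p:lower}, we also have $|e|_{\bP_j}\ge|e|_{\bP_i}$ for all $j\in\idx$. The obstruction then remains even if agent $i$ is told $n$ and all the operators and gains. Suppose that the event in the proof occurs and that some teammate is out of range. For $n\ge2$, the latter condition fails with probability at most $\alpha_2r^d$.

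Move all unseen agents to distinct points $x_i-te$ with $r<t\le\ell$. The view is unchanged, and a neighborhood of $x$ now belongs to $\cV^i$. Next, move one of them, say $j$, to $x+(\ell|e|_{\bP_i}/|e|_{\bP_j})e\in\cB_{3\ell}(o)$. The view is again unchanged. But $j$ now ties with $i$ at $x$ and beats it just beyond $x$, so the cell has changed and has a neighbor out of range.
\end{remark}

\subsection{The Optimal Order for Every Family of Operators}
Define
\[
\rho_n:=\inf\{r>0:M(r)\le nr^d\}.
\]
This is the scale at which the number of agents in a ball overtakes the exposure number. By monotonicity, $M(r)\le nr^d$ for $r>\rho_n$, and $M(r)>nr^d$ for $r<\rho_n$. Since $M\ge1$ and $M(\kappa)=1$, we have $n^{-1/d}\le\rho_n\le\kappa$.

\begin{proposition}[Main result]\label{p:main}
Under Assumptions~\ref{a:adm}--\ref{a:random},
\[
c\,(g+\rho_n)\le\sup\E[\overline\eta]\le C\,(g+\rho_n).
\]
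The supremum is over all assignments of operators in $\cP$ and gains in $[\mu_0,\mu_0+g^2]$ to the $n$ agents. The constants do not depend on $n$, $g$ or $\cP$.
\end{proposition}
\begin{IEEEproof}
Let $s_0:=8\rho_n+2g$. For $s\ge s_0$ we have $M(s/4)\le M(2\rho_n)\le n(2\rho_n)^d$. By Proposition~\ref{p:tail}, and since $d\ge2$,
\[
\E[\overline\eta]=\frac\gamma n\int_0^\infty\sum_{i=1}^n\Pr[\eta_i^\star>\gamma s]\,\mathrm ds\le\gamma s_0+C\int_{s_0}^\infty(\rho_n/s)^d\,\mathrm ds\le C(g+\rho_n).
\]

For the lower bound we give one assignment for each of the two terms. First, let $m:=M(\rho_n/2)$, so that $m>n(\rho_n/2)^d$. Take $\bQ_a$ and $e_a$ as in Definition~\ref{d:M} with $\tau=\rho_n/2$. Distribute these $m$ operators among the agents as evenly as possible, and set all gains to $\mu_0$. Put
\[
r:=\tfrac12\min\{1/K,\ \ell/\kappa,\ (2\alpha_2)^{-1/d}\}\,\rho_n .
\]
Then $r<\ell$ and $Kr\le\rho_n/2$. If agent $i$ has the operator $\bQ_a$, its rivals for $e_a$ are therefore the other agents with the same operator. Their number is at most
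\[
\lceil n/m\rceil-1<n/m<(2/\rho_n)^d\le1/(2\alpha_2r^d).
\]
Proposition~\ref{p:lower} applies to every agent, and $\E[\overline\eta]\ge c\rho_n$.

Second, give every agent $j\in\idx$ the gain $\mu_0+\ell^2g^2$. If $x_i\in\cB_\ell(o)$, then $x_i\in\cV^i$ by \eqref{e:ball}. For every $r$, the set $F_i(r)$ then contains the ball of radius $\ell g/\sqrt\kappa$ about $x_i$. Hence $\eta_i^\star\ge\ell g/\sqrt\kappa$ with probability at least $\alpha_1\ell^d$, and $\E[\overline\eta]\ge cg$.
\end{IEEEproof}

\begin{remark}
If all operators are multiples of $\bI$, then $M\equiv1$ and $\rho_n=n^{-1/d}$. If there are only $k$ distinct operators, then $M\le k$ and $\rho_n\le(k/n)^{1/d}$. So $\rho_n$ has a larger order than the spacing of the agents only if many operators compete in different directions.
\end{remark}

Let $m_i$ be the number of agents $j\in\idx\setminus\{i\}$ within distance $\eta_i^\star$ of $x_i$, and put $\overline m:=\frac1n\sum_im_i$.

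\begin{proposition}\label{p:exponent}
Let Assumptions~\ref{a:adm}--\ref{a:random} hold.
\begin{enumerate}
\item[(i)] If $\bP_0=\bI$ and $\cP=\cP_\varepsilon$ with $0\le\varepsilon\le\kappa-1$, then $\sup\E[\overline\eta]$ lies between $c$ and $C$ times
\[
g+n^{-1/d}+\big(\varepsilon^{d-1}/n^2\big)^{1/(3d-1)} .
\]
\item[(ii)] If $g=0$, then for every $\cP$ and every assignment,
\[
\E[\overline\eta]\le Cn^{-2/(3d-1)},\qquad \E[\overline m]\le Cn^{(d-1)/(3d-1)} .
\]
For the family in (i) with a fixed $\varepsilon>0$, suitable assignments attain both orders as $n\to\infty$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
By Proposition~\ref{p:packing}, for $\cP\subseteq\cP_\varepsilon$ the inequality $M(r)\le nr^d$ holds whenever
\[
nr^d\ge C_d\quad\text{and}\quad nr^{(3d-1)/2}\ge C_d\,\varepsilon^{(d-1)/2}.
\]
For $\cP=\cP_\varepsilon$, it conversely implies these two inequalities with $c_d$ in place of $C_d$. With Proposition~\ref{p:main}, this proves (i). Since always $\cP\subseteq\cP_{\kappa-1}$, it also proves the bound on $\E[\overline\eta]$ in (ii).

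Suppose that agent $k$ is counted in $m_i$, and choose $r\in\{2^{-1},2^{-2},\dots\}$ with $r<|x_k-x_i|\le2r$. Then $\eta_i^\star>r$. The optimal range $\eta_{i,k}^\star$ of agent $i$ in the network without $k$ is at least $\eta_i^\star$, and the pair $(x_i,\eta_{i,k}^\star)$ is independent of $x_k$. Applying Propositions~\ref{p:packing} and~\ref{p:tail} to that smaller network gives
\[
\E[\overline m]\le\frac1n\sum_r\sum_k\alpha_2(2r)^d\sum_{i\ne k}\Pr[\eta_{i,k}^\star>r]\le C\sum_r\min\{nr^d,\ r^{-(d-1)/2}\}.
\]
The terms decrease geometrically on both sides of $r=n^{-2/(3d-1)}$, so the sum is at most $Cn^{(d-1)/(3d-1)}$.

For sharpness, use the first assignment and the radius $r$ from the proof of Proposition~\ref{p:main}. Then $r$ has order $n^{-2/(3d-1)}$, and $\Pr[\eta_i^\star>r]\ge c$ for each $i$. Given $x_i$, the number of teammates in $\cB_r(x_i)$ is binomial with mean at least $\alpha_1(n-1)r^d$, which tends to infinity. By Chebyshev's inequality, it exceeds half its mean with probability tending to one. Hence $\E[m_i]\ge cnr^d$ for all $i$ when $n$ is large.
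\end{IEEEproof}

\section{Position-Dependent Operators and Cooperating Agents}\label{s:beyond}

\subsection{Spatially Varying Distance Operators}
When anisotropy is caused by the environment, the operator of an agent depends on its position, and Assumption~\ref{a:random} fails. The next result is deterministic. Let $H:=\max_{x\in\cS}\min_{j\in\idx}|x-x_j|$ be the covering radius. A field of operators $\bP(\cdot)$ is \emph{$\Lambda$-Lipschitz} if $z\mapsto|e|_{\bP(z)}$ is $\Lambda$-Lipschitz on $\cS$ for every unit vector $e$.

\begin{proposition}\label{p:field}
Let Assumptions~\ref{a:adm} and~\ref{a:bounded} hold, with $\bP_j=\bP(x_j)$ for $j\in\idx$.
\begin{enumerate}
\item[(i)] If the field is $\Lambda$-Lipschitz with $\Lambda<1$, then $\eta_i^\star\le\gamma(\gamma H+g)/(1-\Lambda)$ for every $i\in\idx$.
\item[(ii)] Let $\Lambda>1$, $\bP_0=\bI$, $\kappa=\Lambda$ and $g=0$, with no $0$-th agent. There are a $\Lambda$-Lipschitz field and a non-empty open subset of $\cS$ such that, in every deployment, each agent in that subset has $\eta_i^\star\ge(1-\Lambda^{-1/2})/2$.
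\end{enumerate}
\end{proposition}
\begin{IEEEproof}
(i) Put $s:=(\gamma H+g)/(1-\Lambda)$, and let $x=x_i+Le\in\cS$ with $|e|=1$ and $s\le L\le1$. Some $j\in\idx$ lies within $H$ of $x_i+se$. Since $H<s$, we have $j\in I_i(2s)$. Furthermore,
\[
|x-x_j|_{\bP_j}\le(L-s)\big(|e|_{\bP_i}+\Lambda(s+H)\big)+\sqrt\kappa H\le|x-x_i|_{\bP_i}-(H+g).
\]
The squares of the two norms thus differ by more than $g^2$, so $\delta_j(x)<\delta_i(x)$. Now apply \eqref{e:small}.

(ii) Let $q$ be an endpoint of a diameter of $\cS$, put $\beta:=\Lambda^{-1/2}$, and set $\bP(z):=\max\{|z-q|,\beta\}^{-2}\bI$. This field is $\Lambda$-Lipschitz and lies between $\bI$ and $\Lambda\bI$. Every agent with $|x_j-q|\ge\beta$ has $\delta_j(q)=1+\mu_0$.

Put $r:=(1-\beta)/2$. The set of interior points $z$ of $\cS$ with $|z-q|>\beta+r$ is open and non-empty. If $x_i$ belongs to it, then all agents in the view at range $r$ tie at $q$. Hence $q\in W_i(r)$ and $\psi_i(r)>r$.
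\end{IEEEproof}

\subsection{Computation on Behalf of Teammates}
The lower bounds of Section~\ref{s:random} concern an agent that must certify its answer from its own view. They do not say that its true neighbors are far away. Each cell $\cV^i$, $i\ge1$, lies within $\sqrt\kappa H+g$ of $x_i$, so global information such as a bound on $H$ can shorten the search. The next protocol uses a common finishing time instead. The range of an exchange is charged to the agent that initiates it.

\begin{proposition}\label{p:coop}
Let Assumptions~\ref{a:adm} and~\ref{a:bounded} hold. Suppose that the agents know $\kappa$ and $g$, and may postpone their answers until all of them have finished transmitting. Then there is a protocol that gives every agent its exact cell and neighbors. Under Assumption~\ref{a:random}, its expected mean range is at most $C(g+n^{-1/d})$.
\end{proposition}
\begin{IEEEproof}
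Each agent $j$ first finds its standard Voronoi cell $U_j\subseteq\cS$ with respect to $x_1,\dots,x_n$. It does so by increasing its range continuously and applying Proposition~\ref{p:exact} with all operators equal to $\bI$, all gains zero and no $0$-th agent. Let $\zeta_j$ be the final range. Then $U_j\subseteq\cB_{\zeta_j}(x_j)$.

If $k\in\idx$ and $x\in\cV^k\cap U_j$, then
\[
|x-x_k|^2\le\delta_k(x)-\mu_0\le\delta_j(x)-\mu_0\le\kappa\zeta_j^2+g^2 .
\]
So the view of agent $j$ at range $(1+\sqrt\kappa)\zeta_j+g$ contains every agent whose cell meets $U_j$. Agent $j$ computes the pieces $\cV^k\cap U_j$, finds which pairs of them intersect, and sends this information to the agents concerned. The sets $U_j$ cover $\cS$, so each agent ends with its whole cell and all of its neighbors.

Under Assumption~\ref{a:random}, Proposition~\ref{p:main} with $M\equiv1$ bounds the expected mean of the $\zeta_j$ by $Cn^{-1/d}$.
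\end{IEEEproof}

\section{A Planar Example}\label{s:example}
We analyze the operators used in the simulations of~\cite{bakolas}, with $n$ arbitrary. Let $\cS$ be a square, let all gains be zero, and let
\[
\bP_i=\mathbf U_i\operatorname{diag}(8,3)\,\mathbf U_i^{\mathrm T},
\]
where $\mathbf U_i$ is the rotation through $\phi_i=2\pi i/n$. Let $\bP_0=\lambda_0\bI$ with $\lambda_0\in\{1.7,2.9\}$. Place the $0$-th agent at a fixed point of $\cS$, and the other agents independently and uniformly. The hypotheses of~\cite{bakolas} then hold almost surely.

\begin{proposition}\label{p:example}
For this network, $\E[\overline\eta]=\Theta(n^{-2/5})$ and $\E[\overline m]=\Theta(n^{1/5})$ as $n\to\infty$. In contrast, $\E[\underline{\eta_i}]=\Omega(1)$, and the expected number of agents within distance $\underline{\eta_i}$ of $x_i$ is $\Omega(n)$.
\end{proposition}
\begin{IEEEproof}
Rescale $\cS$ to unit diameter and take $\kappa=8$. The upper bounds follow from Proposition~\ref{p:exponent}(ii).

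For $e_i:=\mathbf U_i[0,\,1]^{\mathrm T}$ we have $|e_i|^2_{\bP_j}=3+5\sin^2(\phi_j-\phi_i)$. The angles of the rivals of agent $i$ therefore lie in two arcs, each of length at most $\pi\sqrt{Kr/5}$. So there are at most $2+n\sqrt{Kr/5}$ rivals. For $r=c_1n^{-2/5}$, the product of this number with $r^2$ is at most $2c_1^2+\sqrt{K/5}\,c_1^{5/2}$. If $c_1>0$ is a small enough constant, Proposition~\ref{p:lower} applies to every agent. This gives the lower bound on $\E[\overline\eta]$. The lower bound on $\E[\overline m]$ follows as in the last paragraph of the proof of Proposition~\ref{p:exponent}.

Finally, Proposition~\ref{p:compare} gives $\underline{\eta_i}\ge|x_i-x_0|$. The expectation of the right side is a positive constant, and the ball of that radius about $x_i$ contains at least $\alpha_1(n-1)\E[|x_i-x_0|^2]$ teammates in expectation.
\end{IEEEproof}

The exponent reflects a simple balance. A head start of length $r$ lets a teammate overtake agent $i$ at a distant point only if their preferred directions differ by $O(\sqrt r)$. Among the roughly $nr^2$ teammates in range, such a teammate first appears when $nr^{5/2}$ is of order one.

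\section{Conclusion}\label{s:concl}
We have characterized the smallest range from which an agent can certify its cell and its neighbors, given only a common lower bound on the metrics. For random deployments with bounded metrics fixed in advance, its worst-case mean is governed by the exposure number and the spread of the gains. In the plane, with all gains at their lower bound, the worst case has order $n^{-2/5}$.

We have not optimized the dependence of the constants on $\kappa$, nor studied moving agents. We also leave open the exposure number of the family $\{\bI+uu^{\mathrm T}:|u|=1\}$ in $\mathbb{R}^3$, which is related to the minimal distance problem for points and lines~\cite{cpz,pohoata}.

\end{document}
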